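\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dif}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sL}{\mathscr L}
\newcommand{\sN}{\mathscr N}
\newcommand{\sT}{\mathscr T}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Markov sums of independent diffusions]{Markov Sums of Independent Diffusions Have Gaussian Bridges}
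\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sum of independent diffusions has the one-time marginals of a solution of a stochastic differential equation (SDE), but it need not solve that equation. We ask when it does, or equivalently when the sum is Markov. We consider diffusions in $\R^d$ with smooth coefficients of polynomial growth, finite moments, positive densities and nondegenerate total noise. We prove that the Markov property, under a single initial law, forces all the noises to be additive and forces the sum and every nondegenerate summand to have Gaussian bridges. The summands may be different, time-inhomogeneous and nonreversible. For a nondegenerate diffusion started from a point we obtain an exact characterization. It can be split into two independent ones, or added to an independent one with a Markov result, if and only if it is the time reversal of a linear SDE, that is, the sampler of a diffusion generative model.
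\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Sums of Independent Diffusions}
Fix $d\geq1$, $n\geq2$ and $T\in(0,\infty)$. Let $X^{(1)},\dots,X^{(n)}$ be continuous adapted processes in $\R^d$ which solve
\begin{equation}\label{sde}
\dif X^{(i)}_t=b_i(t,X^{(i)}_t)\,\dif t+a_i(t,X^{(i)}_t)^{1/2}\,\dif W^{(i)}_t,\qquad 0<t<T.
\end{equation}
Here the $a_i$ are nonnegative definite matrices and the $W^{(i)}$ are independent Brownian motions in a common filtration. Put
$$
Z_t:=(X^{(1)}_t,\dots,X^{(n)}_t),\qquad S_t:=X^{(1)}_t+\dots+X^{(n)}_t.
$$

\smallskip\noindent{\sf Marginals and Paths.}
Zhang \cite{Zh25} bases his construction of stochastic transport maps on such sums. By \cite[Theorem 2.1]{Zh25}, stated there for $n=2$, the process $S$ has the one-time marginals of a solution of
\begin{equation}\label{mimic}
\dif Y_t=b(t,Y_t)\,\dif t+a(t,Y_t)^{1/2}\,\dif W_t,
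\end{equation}
where
\begin{equation}\label{coef}
(a,b)(t,s):=\sum_{i=1}^n\E\big[(a_i,b_i)(t,X^{(i)}_t)\,\big|\,S_t=s\big].
\end{equation}
This leaves a question about paths: {\it when is the sum itself a solution of \eqref{mimic}?} The obstruction is that the past of $S$ carries information on how $S_t$ is divided among the summands, and this division influences the future of $S$.

\smallskip\noindent{\sf Two Examples.}
If the noises are additive and the drifts are affine with a common linear part, adding the equations \eqref{sde} gives a closed equation for $S$. There are also nonlinear examples. The solution of $\dif X_t=\tanh(X_t)\dif t+\dif W_t$, $X_0=0$, is a Brownian motion with a random drift $\pm1$. The sum of two independent copies is again a Brownian motion with a random drift, and is therefore Markov. Yet $\tanh x+\tanh y$ is not a function of $x+y$.

\subsection{Gaussian Bridges and Diffusion Models}
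The second example belongs to a large family.

\smallskip\noindent{\sf Denoising Processes.}
We call $X$ a {\it denoising process} if it has the law of
\begin{equation}\label{den}
m_t+\beta_t\Big(\eta+\int_t^T\gamma_r\,\dif\widetilde W_r\Big),\qquad 0<t\leq T.
\end{equation}
Here $m,\beta,\gamma$ are smooth and deterministic on $(0,T]$, the matrices $\beta_t,\gamma_t$ are invertible, and $\eta$ is a random vector independent of the Brownian motion $\widetilde W$. These are the time reversals of linear SDEs that are used as samplers in diffusion models. For instance, the process of \cite[Section 3.2]{Zh25} with deterministic starting point $x_0$ has $T=1$, $m_t=(1-\beta_t)x_0$ and $\gamma_t=\sqrt{\epsilon\beta_t'}/\beta_t$. The expression in parentheses in \eqref{den} has independent increments in reversed time. Hence denoising processes are Markov, and so is a sum of independent ones with a common $\beta$.

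\smallskip\noindent{\sf Gaussian Bridges.}
A process $X$ {\it has Gaussian bridges} if, for all $r<t$ in its time interval,
\begin{equation}\label{gb}
X_u=m_u+\sigma_uX_r+\beta_uX_t+G_u,\qquad r\leq u\leq t,
\end{equation}
where the vector $m_u$ and the matrices $\sigma_u,\beta_u$ are deterministic, and $G$ is a centered Gaussian process independent of $(X_r,X_t)$. The law of $(X_r,X_t)$ need not be Gaussian. In the language of \cite{ABV25}, $X$ is a linear stochastic interpolant between any two of its values.

\smallskip\noindent{\sf A Condition on the Coefficients.}
For a smooth pair $(a,b)$ with $a=a(t)$, put
\begin{equation}\label{char1}
\sL:=\partial_t+\tfrac12\tr(a\nabla^2)+b\cdot\nabla,\qquad \Omega:=a(\nabla b)^*-(\nabla b)a.
\end{equation}
If $a$ is invertible, put also
\begin{equation}\label{char2}
M:=(a'-\Omega)a^{-1},\qquad \cE:=\sL b-Mb.
\end{equation}
By Proposition \ref{Pbridge} below, the bridges are Gaussian under the condition
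\begin{equation}\label{N}
\boxed{\ a\text{ and }\Omega\text{ depend only on }t,\qquad \cE(t,x)=K(t)x+\kappa(t).\ }
\end{equation}

\subsection{Main Results}
We use the following assumptions.
\begin{enumerate}
\item[(H1)] The coefficients $a_i,b_i$ are smooth on $(0,T)\times\R^d$. They and all their derivatives have polynomial growth in $x$, locally uniformly in $t$. Every moment of $X^{(i)}_t$ is locally bounded in $t$.
\item[(H2)] The matrix $\sum_ia_i(t,x_i)$ is always invertible, and for each $t\in(0,T)$ the law of $Z_t$ has a positive continuous density on $\R^{nd}$.
\end{enumerate}
A diffusion is {\it nondegenerate} if its diffusion matrix is invertible everywhere. If all the summands are nondegenerate, (H2) follows from (H1), by parabolic regularity and the strong maximum principle for the Fokker--Planck equation. But (H2) also allows noiseless summands, such as the term $\beta_t\eta$ in \cite{Zh25} when $\eta$ has a positive continuous density. The Markov property always refers to the natural filtration and to the one given law.

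\begin{theorem}\label{T1}
Assume {\rm(H1)} and {\rm(H2)}. Then $S$ is Markov if and only if it is a weak solution of \eqref{mimic}. In that case:
\begin{enumerate}[(i)]
\item None of the matrices $a_i$ depends on $x$.
\item The coefficients \eqref{coef} are smooth and satisfy \eqref{N}, and $S$ has Gaussian bridges.
\item Every nondegenerate summand satisfies \eqref{N} and has Gaussian bridges.
\end{enumerate}
\end{theorem}

\begin{remark}
For example, take $d=1$, unit noise, and the drift $\sin x$ or $x-x^3$. Then \eqref{N} fails. Under {\rm(H1)} and {\rm(H2)}, such a diffusion is neither a Markov sum nor a summand of one, whatever the initial laws are. Some support condition is needed: one can always add the zero process, and squared Bessel processes give Markov sums on the half-line.
\end{remark}

For a converse we consider diffusions started from a point.
\begin{enumerate}
\item[(H3)] The diffusion is defined on $[0,T]$, has a deterministic starting point, and has all moments at time $T$. On $[0,T]\times\R^d$ its coefficients are smooth and its diffusion matrix is invertible.
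\end{enumerate}

\begin{theorem}\label{T2}
For a diffusion $X$ satisfying {\rm(H1)} and {\rm(H3)}, the following are equivalent.
\begin{enumerate}[(i)]
\item $X$ has the law of a sum of two independent nondegenerate diffusions satisfying {\rm(H1)}.
\item $X+Y$ is Markov for some independent nondegenerate diffusion $Y$ satisfying {\rm(H1)}.
\item Every finite sum of independent copies of $X$ is Markov.
\item The coefficients of $X$ satisfy \eqref{N}.
\item $X$ is a denoising process.
\end{enumerate}
\end{theorem}

The last theorem treats three further situations. Recall that $S$ is {\it reciprocal} \cite{Ja74} if, for all $r<t$, its values inside and outside $(r,t)$ are conditionally independent given $(S_r,S_t)$. This is weaker than the Markov property.

\begin{theorem}\label{T3}
Let the summands be independent and nondegenerate, and assume {\rm(H1)}.
\begin{enumerate}[(i)]
\item Suppose that each summand satisfies {\rm(H3)}, with $a_i$ constant and $b_i=a_i\nabla U_i$. Then $S$ is Markov if and only if
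\begin{equation}\label{common}
\partial_tb_i+\tfrac12\tr(a_i\nabla^2)b_i+(b_i\cdot\nabla)b_i=K(t)x+\kappa_i(t),\qquad i=1,\dots,n,
\end{equation}
with a matrix $K(t)$ that does not depend on $i$.
\item Suppose that the coefficients do not depend on $t$ and the summands are stationary. If $S$ is Markov, then every summand is an Ornstein--Uhlenbeck process.
\item For arbitrary initial laws, if $S$ is reciprocal, then every summand has Gaussian bridges. The converse holds for identically distributed summands.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems \ref{T1}(i) and \ref{T3}(i) settle the case of time-homogeneous diffusions on the line satisfying {\rm(H1)} and {\rm(H3)}. The sum is Markov if and only if the $a_i$ are constant and
$$
a_i\,\partial_xb_i+b_i^2=Kx^2+2\kappa_ix+c_i
$$
with a common constant $K$. These are the drifts for which Bene\v s \cite{Be81} found finite-dimensional filters. For general random initial laws we do not classify the Markov sums. Subsection \ref{Stheta} shows that further examples then appear.
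\end{remark}

\subsection{Related Results and Our Contributions}
Equations such as \eqref{mimic} go back to Gy\"ongy \cite{Gy86}; see also \cite{BS13}. The standard sufficient conditions for a function of a Markov process to be Markov are Dynkin's criterion and the intertwining criterion of Rogers and Pitman \cite{RP81}. The closest classification that we know is due to Shiga and Watanabe \cite{SW73}. They determined the families of diffusions on the half-line that are additive for all starting points; see also \cite[Section 4]{PW18}. Additivity for all starting points makes the drift affine, and so excludes the example with drift $\tanh x$. Theorem \ref{T1} is closer in spirit to the theorems of Cram\'er and Kac--Bernstein, in which a property of one sum forces the summands to be Gaussian. A rigidity theorem of a similar kind, for Markovian maximal couplings, was proved by Banerjee and Kendall \cite{BK17}.

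The quantities $\Omega$ and $\cE$ are versions of the reciprocal characteristics of Krener \cite{Kr88} and Clark \cite{Cl91}, which determine the bridges of a diffusion. Diffusions with prescribed bridges are studied in \cite{BL97,Fi98,HR20}. The passage from \eqref{N} to Gaussian bridges belongs to this theory, and we prove it only for completeness.

Our use of commutators is borrowed from the estimation algebras of nonlinear filtering \cite{BC80}. In the classification of the finite-dimensional ones \cite{YH05}, one shows first that $\Omega$ is affine and then that it is constant. We follow this order, and Lemma \ref{Lhess} is a form of the Hessian non-decomposition theorem \cite{YWW99} from that theory. There, finite dimensionality is a hypothesis. We have no such hypothesis, and Theorem \ref{Tdesc} and Lemma \ref{Lkey} take its place.

To our knowledge, the following points are new.
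\begin{itemize}
\item We derive the structure of the coefficients from the Markov property under one initial law. This is done in every dimension, without stationarity, reversibility or equality of the summands.
\item We show that, for diffusions started from a point, this necessary condition is also sufficient for being a Markov sum or a summand of one. This characterizes the samplers of diffusion models.
\end{itemize}

\subsection{Organization of this Paper}
Section 2 turns the Markov property into a statement about differential operators. Section 3 deduces \eqref{N}. Section 4 passes from \eqref{N} to the bridges and proves Theorems \ref{T1} and \ref{T2}. Section 5 contains the proof of Theorem \ref{T3} and an example. Two algebraic lemmas are proved in the Appendix.

\subsection{Notations}
\begin{itemize}
\item We write $z=(x_1,\dots,x_n)\in\R^{nd}$, $s=x_1+\dots+x_n$ and $\nabla_i=\nabla_{x_i}$. A function of $(t,s)$ is also regarded as a function of $(t,z)$.
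\item The subscript $i$ refers to a summand. Thus $\sL_i,\Omega_i,M_i,\cE_i$ are given by \eqref{char1}--\eqref{char2} for $(a_i,b_i)$. The superscripts $j,k,l$ denote coordinates, and $(\nabla b)^{jk}=\partial b^j/\partial x^k$.
\item A star denotes the transpose and a prime the time derivative.
\item A function is identified with the operator of multiplication by it, and $[A,B]=AB-BA$.
\item $\cG_t$ is the $\sigma$-field generated by $(S_r)_{r\leq t}$.
\end{itemize}

\section{Operators That Descend to the Sum}

In Sections 2 and 3 we assume (H1) and (H2). We never use independence of the initial values. The Markov property enters only through the following condition.
\begin{enumerate}
\item[(M)] For a dense set of times $t$, both $\sum_ia_i(t,X^{(i)}_t)$ and $\E[\sum_ib_i(t,X^{(i)}_t)\mid\cG_t]$ are almost surely functions of $S_t$.
\end{enumerate}

\begin{lemma}\label{LM}
Condition {\rm(M)} holds if $S$ has the Markov property at a dense set of times. It also holds if $S$ is a weak solution of \eqref{mimic}. Under {\rm(M)}, the matrices $a_i$ do not depend on $x$.
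\end{lemma}

\begin{proof}
Suppose that the past and the future of $S$ are conditionally independent given $S_t$. The matrix $\sum_ia_i(t,X^{(i)}_t)$ is both the left and the right derivative at $t$ of the quadratic variation of $S$. It is thus conditionally independent of itself, and hence a function of $S_t$. The second variable in (M) is the $L^1$-limit of $\delta^{-1}\E[S_{t+\delta}-S_t\mid\cG_t]$ as $\delta\downarrow0$, so it too is a function of $S_t$.

If $S$ solves \eqref{mimic}, we obtain (M) for almost every $t$ by comparing the two expressions for the semimartingale characteristics of $S$ in its own filtration.

At a time $t$ as in (M), assumption (H2) shows that $\sum_ia_i(t,x_i)$ is almost everywhere a function of $s$. By Lemma \ref{Lpex}, each $a_i(t,\cdot)$ is affine. Being nonnegative definite on all of $\R^d$, it is constant. Continuity extends this to all $t$.
\end{proof}

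Until the end of Section 3 we assume (M). Then $a=\sum_ia_i(t)$ is positive definite. Define
$$
\bL:=\partial_t+\sum_i\big(\tfrac12\tr(a_i\nabla_i^2)+b_i\cdot\nabla_i\big),\qquad
p_i:=a_i\nabla_i+b_i,\qquad \bP:=\sum_ip_i.
$$
For a smooth function $f(t,s)$, the product rule gives
\begin{equation}\label{leib}
[\bL,f]=\nabla f\cdot\bP+\partial_tf+\tfrac12\tr(a\nabla^2f).
\end{equation}
In particular $[\bL,s]=\bP$.

Let $\sT$ be the algebra of smooth functions $g(t,z)$ which, together with all their derivatives, are polynomially bounded in $z$ when $(t,s)$ stays in a compact subset of $(0,T)\times\R^d$. It contains all smooth functions of $(t,s)$ and is stable under $\bL$ and $\bP$. Let $\sT_c$ consist of those $g\in\sT$ that vanish when $(t,s)$ is outside some compact set. By (H1) and It\^o's formula,
\begin{equation}\label{mart}
g(t,Z_t)-\int_0^t(\bL g)(r,Z_r)\,\dif r\quad\text{is a martingale for every }g\in\sT_c.
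\end{equation}

\begin{lemma}\label{Lsmooth}
The drift $b$ in \eqref{coef} has a version that is smooth on $(0,T)\times\R^d$.
\end{lemma}

\begin{proof}
For $g\in\sT_c$ put $\hat u_g(t,\xi):=\E[g(t,Z_t)\e^{\ii\xi\cdot S_t}]$. This function is bounded and vanishes for $t$ outside a compact subinterval of $(0,T)$. By \eqref{leib} and \eqref{mart},
\begin{equation}\label{four}
\partial_t\hat u_g=-\tfrac12\la a\xi,\xi\ra\hat u_g+\hat u_{\bL g}+\ii\xi\cdot\hat u_{\bP g}.
\end{equation}
Suppose that $\sup_t|\hat u_g(t,\xi)|=O(|\xi|^{-k})$ for every $g\in\sT_c$. Then the last two terms of \eqref{four} are $O(|\xi|^{1-k})$, and Duhamel's formula gives $\sup_t|\hat u_g(t,\xi)|=O(|\xi|^{-k-1})$. By induction, every $\hat u_g$ decreases rapidly in $\xi$. By \eqref{four}, so do all its time derivatives.

Fourier inversion and cutoffs in $(t,s)$ now show that, for every $g\in\sT$, the measures $\E[g(t,Z_t);S_t\in\dif s]$ have a jointly smooth density $u_g(t,s)$. Let $\rho_t$ be the density of $Z_t$. Then $u_1(t,s)$ is bounded below by the integral of $\rho_t(x_1,\dots,x_{n-1},s-\sum_{i<n}x_i)$ over the unit ball of $\R^{(n-1)d}$, which is positive and continuous in $s$. Hence $b=u_{\bP1}/u_1$ is smooth.
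\end{proof}

Let $\sL,\Omega,M,\cE$ be associated with this pair $(a,b)$, and put $p:=a\nabla+b$. These objects act in the variables $(t,s)$. Define
$$
\sN:=\big\{g\in\sT:\ \E[(fg)(t,Z_t)\mid\cG_t]=0\text{ for all }t\text{ and all }f\in C_c^\infty((0,T)\times\R^d)\big\}.
$$
This space is stable under multiplication by smooth functions of $(t,s)$.

\begin{definition}
Let $A$ be a differential operator in $(t,z)$ with coefficients in $\sT$, and let $\bar A$ be a differential operator in $(t,s)$ with smooth coefficients. We say that $A$ descends to $\bar A$, and write $A\dto\bar A$, if
$$
A\sN\subset\sN\qquad\text{and}\qquad Af-\bar Af\in\sN\quad\text{for every smooth }f(t,s).
$$
\end{definition}

\begin{theorem}\label{Tdesc}
\begin{enumerate}[(i)]
\item The relation $\dto$ respects sums and products, and hence commutators.
\item We have $f\dto f$ for every smooth $f(t,s)$. Moreover $\bL\dto\sL$ and $\bP\dto p$.
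\item If a function $g(t,z)$ descends to a function $f(t,s)$, then $g=f$ identically.
\item $S$ is a weak solution of \eqref{mimic}, and it is Markov.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sums are clear. For products, write
$$
ABf-\bar A\bar Bf=A(Bf-\bar Bf)+(A\bar Bf-\bar A\bar Bf).
$$

(ii) The first claim is clear. Let $g\in\sN$, let $f$ be a test function, and choose a test function $\chi(t,s)$ equal to $1$ near the support of $f$. By \eqref{mart} and the tower property,
$$
\E[\bL(\chi g)(t,Z_t)\mid\cG_t]=\lim_{\delta\downarrow0}\delta^{-1}\E[(\chi g)(t+\delta,Z_{t+\delta})-(\chi g)(t,Z_t)\mid\cG_t]=0.
$$
Multiplying by $f(t,S_t)$ gives $\bL g\in\sN$.

Next let $h:=\sum_ib_i-b$. By (M) and \eqref{coef}, $\E[(fh)(t,Z_t)\mid\cG_t]=0$ for a dense set of $t$. Approaching an arbitrary $t$ from the right through this set, and using continuity in $L^1$, we find that the components of $h$ lie in $\sN$. For smooth $f(t,s)$, \eqref{leib} now gives $\bL f-\sL f=\nabla f\cdot h\in\sN$. Thus $\bL\dto\sL$, and $\bP=[\bL,s]\dto[\sL,s]=p$.

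(iii) We have $g-f\dto0$, hence $(g-f)^2\dto0$. Applying this operator to the function $1$ gives $(g-f)^2\in\sN$. So $(g-f)(t,Z_t)=0$ almost surely, and $Z_t$ has full support.

(iv) Since $\bL f-\sL f\in\sN$, conditioning \eqref{mart} on $\cG_t$ shows that $S$ solves the martingale problem for $\sL$. The coefficients of \eqref{mimic} are locally Lipschitz. Its solutions are therefore unique in law from every starting time and point, which implies the Markov property.
\end{proof}

\section{Rigidity of the Coefficients}

Theorem \ref{Tdesc}(iii) gives an identity whenever a commutator has order zero. The difficulty is that a first-order operator can descend to zero without being zero. This already happens for $n=2$, $d=1$ and $b_1=b_2=0$, where $(a_1/a_2)'(\nabla_1-\nabla_2)\dto0$. The next lemma controls such operators.

\subsection{Split Operators}
We call an operator {\it split} if it has the form
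$$
w=\sum_iw_i,\qquad w_i=v_i(t)\cdot\nabla_i+\alpha_i(t,x_i),
$$
with smooth $v_i$ and $\alpha_i$. The components of $\bP$ are split.

\begin{lemma}\label{Lkey}
Let $w$ be split and let $f(t,s)$ be smooth. If $w-f\dto0$, then $f$ is affine in $s$, and each $[p_i,w_i]$ is a function of $t$ alone.
\end{lemma}

\begin{proof}
Put $R:=w-f$.

{\it Step 1: $f$ is at most quadratic.} The commutators $[R,s]$ and $[\bP,R]$ are functions, and they descend to zero. By Theorem \ref{Tdesc}(iii) they vanish. Let
$$
G_i(t,x_i):=[p_i,w_i]=a_i\nabla\alpha_i-(v_i\cdot\nabla)b_i.
$$
The two identities then read
\begin{equation}\label{k1}
\sum_iv_i=0,\qquad \sum_iG_i(t,x_i)=a\nabla f(t,s).
\end{equation}
In particular $R$ commutes with $\bP$ and with all functions of $(t,s)$. By Lemma \ref{Lpex}, the symmetric matrix $H:=\nabla^2f$ depends only on $t$, and $G_i=aHx_i+c_i(t)$. Consequently
\begin{equation}\label{k2}
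[p_i,R]=G_i-a_i\nabla f=aHx_i+\text{a function of }(t,s).
\end{equation}
It remains to prove that $H=0$.

{\it Step 2: a second operator of the same form.} Let $\widetilde R:=[R,[\bL,R]]$, so that $\widetilde R\dto0$. A direct computation gives
$$
[\bL,w_i]=(v_i'+G_i)\cdot\nabla_i+\sL_i\alpha_i.
$$
By \eqref{leib} and Step 1, $[\bL,f]$ commutes with $R$. Put $\widetilde w_i:=[w_i,[\bL,w_i]]$. Using \eqref{k1}, we obtain
$$
\widetilde R=\sum_i\widetilde w_i+\sum_i(v_i'+G_i)\cdot\nabla f=\sum_i\widetilde w_i+\la a\nabla f,\nabla f\ra.
$$
The operator $\widetilde w_i$ involves only $(t,x_i)$, and its vector field is $(v_i\cdot\nabla)G_i=aHv_i$. Thus $\widetilde R=\widetilde w-\widetilde f$, where $\widetilde w$ is split and $\widetilde f=-\la a\nabla f,\nabla f\ra$. The corresponding vectors and Hessian are
\begin{equation}\label{k3}
\widetilde v_i=aHv_i,\qquad \widetilde H=-2HaH.
\end{equation}
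All of Step 1 applies to $\widetilde R$.

{\it Step 3: the two operators commute.} The commutator $[R,\widetilde R]$ is a function that descends to zero, so it vanishes. By the Jacobi identity, \eqref{k2} and \eqref{k3},
$$
0=[p_i,[R,\widetilde R]]=[[p_i,R],\widetilde R]+[R,[p_i,\widetilde R]]=-aH\widetilde v_i+a\widetilde Hv_i=-3aHaHv_i.
$$
Since $a$ is positive definite, we get $\la aHv_i,Hv_i\ra=0$, and so $\widetilde v_i=0$ for all $i$. Hence $\widetilde R$ is itself a function, and it vanishes. By Lemma \ref{Lpex}, $\widetilde f$ is affine. This means that $HaH=0$, and therefore $H=0$.
\end{proof}

\subsection{The Reciprocal Characteristics}
For any smooth pair $(a,b)$ with $a=a(t)$, and $p=a\nabla+b$, we have
$$
[\sL,a\nabla]=a'\nabla-a(\nabla b)^*\nabla,\qquad [\sL,b]=(\nabla b)a\nabla+\sL b.
$$
Together with a direct computation of $[p^j,p^k]$, this gives
\begin{equation}\label{comm}
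[p^j,p^k]=\Omega^{jk},\qquad [\sL,p]=(a'-\Omega)\nabla+\sL b=Mp+\cE.
\end{equation}
Only the last equality needs $a$ to be invertible.

\begin{theorem}\label{Trig}
Under {\rm(H1)}, {\rm(H2)} and {\rm(M)}, the pair \eqref{coef} satisfies \eqref{N}. So does every pair $(a_i,b_i)$ with $a_i$ invertible.
\end{theorem}

\begin{proof}
{\it Step 1: $\Omega$ is affine.} By \eqref{comm}, the function $[\bP^j,\bP^k]=\sum_i\Omega_i^{jk}(t,x_i)$ descends to $\Omega^{jk}(t,s)$, so the two are equal. By Lemma \ref{Lpex}, $\Omega$ and all the $\Omega_i$ are affine in the space variable, with a common linear part $C=C_t$. This is a linear map from $\R^d$ to the antisymmetric matrices.

{\it Step 2: $C=0$.} Consider
$$
A^{jk}:=[\bP^k,[\bL,\bP^j]]=\sum_i[p_i^k,[\sL_i,p_i^j]].
$$
By \eqref{comm} and Step 1, the vector field of $[\sL_i,p_i^j]$ is affine in $x_i$. That of $p_i^k$ is constant in $x_i$. Hence $A^{jk}$ is split. It descends to
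$$
[p^k,(Mp+\cE)^j]=\sum_lc^{jkl}p^l+F^{jk},\qquad F:=M\Omega^*+(\nabla\cE)a,
$$
where $c^{jkl}:=(a\nabla)^kM^{jl}$ depends only on $t$. The operator $A^{jk}-\sum_lc^{jkl}\bP^l$ is therefore split and descends to $F^{jk}$. By Lemma \ref{Lkey}, $F$ is affine in $s$.

Fix $t$. The matrix $M\Omega^*$ is a polynomial of degree at most two in $s$, with quadratic part $-C(s)a^{-1}C(s)^*$. Thus $\cE$ is a polynomial of degree at most three, and its cubic part $\Gamma$ satisfies
$$
\nabla\Gamma(s)\,a=C(s)a^{-1}C(s)^*.
$$
Put $\widehat C(u):=a^{-1/2}C(a^{1/2}u)a^{-1/2}$ and $\widehat\Gamma(u):=a^{-1/2}\Gamma(a^{1/2}u)$. Then $\widehat C(u)$ is antisymmetric and $\nabla\widehat\Gamma=\widehat C\widehat C^*$. Lemma \ref{Lhess} gives $C=0$.

{\it Step 3: $\cE$ is affine.} Now $\Omega$, $M$ and the $\Omega_i$ depend only on $t$. By \eqref{comm}, the operator $w:=([\bL,\bP]-M\bP)^j$ is split and descends to $\cE^j$. By Lemma \ref{Lkey}, $\cE^j$ is affine. This proves \eqref{N} for $(a,b)$.

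If $a_i$ is invertible, then $w_i=((M_i-M)p_i+\cE_i)^j$, and
$$
[p_i^k,w_i]=\big((M_i-M)\Omega_i^*+(\nabla\cE_i)a_i\big)^{jk}.
$$
By Lemma \ref{Lkey} the left side depends only on $t$. So does $\nabla\cE_i$, which proves \eqref{N} for $(a_i,b_i)$.
\end{proof}

\section{Gaussian Bridges and Denoising Processes}

\subsection{From the Coefficients to the Bridges}

\begin{proposition}\label{Pbridge}
Let $X$ be a nondegenerate diffusion on $[r,t]$ whose coefficients are smooth on $[r,t]\times\R^d$ and satisfy \eqref{N}. Then \eqref{gb} holds. Moreover, for all $x,y$, the function $\mu_u=m_u+\sigma_ux+\beta_uy$ solves
\begin{equation}\label{newton}
\mu''=M\mu'+K\mu+\kappa,\qquad \mu_r=x,\quad\mu_t=y.
\end{equation}
\end{proposition}

\begin{proof}
Let $B:=-\frac12\Omega a^{-1}$. The Jacobian matrix of $a^{-1}(b-Bx)$ is symmetric, so $b=Bx+a\nabla\phi$ for a smooth function $\phi$. The linear pair $(a,Bx)$ has the same $\Omega$ and $M$ as $(a,b)$. Denote its other objects by $\sL^0$, $p^0$ and $\cE^0=(B'+B^2-MB)x$. Put $V:=\e^{-\phi}\sL^0(\e^\phi)$. As operators,
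$$
\e^\phi\sL\e^{-\phi}=\sL^0-V,\qquad \e^\phi p\,\e^{-\phi}=p^0.
$$
Conjugating \eqref{comm} by $\e^\phi$ gives $\cE=\cE^0+a\nabla V$. Hence $V$ is a polynomial of degree at most two in $x$.

Condition on $X_r=x$. Neither $X$ nor the linear diffusion explodes. By Girsanov's theorem and It\^o's formula, the law of $X$ has the density
$$
\exp\Big(\phi(t,X_t)-\phi(r,x)-\int_r^tV(u,X_u)\,\dif u\Big)
$$
with respect to the law of the linear diffusion. The linear bridge from $x$ to $y$ has the form $\ell(x,y)+G^0$, where $\ell$ is linear and $G^0$ is a fixed centered Gaussian process. The bridge of $X$ is thus obtained by reweighting the law of $G^0$ by
$$
\exp\big(-Q(G^0)-\lambda_{x,y}(G^0)\big).
$$
Here $Q$ is a fixed continuous quadratic form on $L^2([r,t];\R^d)$, and $\lambda_{x,y}$ is a continuous linear functional that is affine in $(x,y)$.

This weight is integrable for some $(x,y)$. By the symmetry of $G^0$, so is $\e^{-Q(G^0)}$. Expand $G^0$ in independent standard normal variables $\zeta_k$ that diagonalize $Q$. Then $Q(G^0)=\sum_kq_k\zeta_k^2$ with $\sum_k|q_k|<\infty$, and integrability gives $q_k>-\frac12$. Reweighting by $\e^{-Q}$ therefore gives a centered Gaussian law. Reweighting further by $\e^{-\lambda_{x,y}}$ translates this law by a path that is affine in $(x,y)$. This defines the bridge for all $(x,y)$ and proves \eqref{gb}.

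Finally let $\psi\in C_c^\infty((r,t);\R^d)$. Apply the Cameron--Martin formula for the linear bridge to the shift $\varepsilon\psi$ and the function $\exp(-\int V)$, and differentiate at $\varepsilon=0$. Under the bridge of $X$ this gives
$$
\E\int_r^t\Big(\big\la a^{-1}(\psi'-B\psi),\,\dif X_u-BX_u\dif u\big\ra+\la\psi,\nabla V(u,X_u)\ra\,\dif u\Big)=0.
$$
The integral is affine in $X$, so the mean $\mu$ satisfies the same identity. Thus $\xi:=a^{-1}(\mu'-B\mu)$ solves $\xi'=-B^*\xi+\nabla V(u,\mu)$, first in distributions and then classically. Since $a'-aB^*=(M-B)a$, we get
$$
\mu''=B'\mu+B\mu'+(M-B)(\mu'-B\mu)+a\nabla V(u,\mu)=M\mu'+\cE(u,\mu),
$$
which is \eqref{newton}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{LM}, each of the two properties implies (M). By Theorem \ref{Tdesc}(iv), (M) implies both. Claim (i) is part of Lemma \ref{LM}. Claims (ii) and (iii) follow from Lemma \ref{Lsmooth}, Theorem \ref{Trig} and Proposition \ref{Pbridge}.
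\end{proof}

\subsection{Diffusions Started from a Point}

\begin{lemma}\label{Lden}
Let $X$ satisfy {\rm(H3)} and \eqref{N}. Then $X$ is a denoising process, and in \eqref{den} one can take for $\beta$ the solution of
\begin{equation}\label{jac}
\beta''=M\beta'+K\beta,\qquad \beta_0=0,\quad\beta_0'=I.
\end{equation}
\end{lemma}

\begin{proof}
By continuity, \eqref{N} holds on $[0,T]$. Let $m$ solve $m''=Mm'+Km+\kappa$ with $m_0=X_0$ and $m_0'=0$. Every solution of this equation with the initial value $X_0$ has the form $m+\beta c$ with $c\in\R^d$. Apply Proposition \ref{Pbridge} on $[0,t]$. Since \eqref{newton} is solvable for every $y$, the matrix $\beta_t$ is invertible for $t>0$. Moreover
$$
X_r=m_r+\beta_r\beta_t^{-1}(X_t-m_t)+G_r,\qquad 0\leq r\leq t,
$$
where $G$ is centered Gaussian and independent of $X_t$. By the Markov property, $G$ is independent of $(X_u)_{u\geq t}$.

Put $Y_t:=\beta_t^{-1}(X_t-m_t)$, so that $Y_r-Y_t=\beta_r^{-1}G_r$. In reversed time, $Y$ is then a continuous process that starts from $\eta:=Y_T$ and has independent centered Gaussian increments, independent of $\eta$. The covariance of an increment equals its quadratic variation. This gives \eqref{den} with $\gamma=\beta^{-1}a^{1/2}$.
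\end{proof}

\begin{lemma}\label{Ltemp}
If $\eta$ has all moments, the process \eqref{den} is a nondegenerate diffusion on $(0,T)$ satisfying {\rm(H1)}.
\end{lemma}

\begin{proof}
It suffices to treat $Y_t:=\eta+\int_t^T\gamma_r\dif\widetilde W_r$. Let $\Theta_t:=\int_t^T\gamma_r\gamma_r^*\dif r$. Given $\eta$, the process $Y$ is a Gaussian diffusion with diffusion matrix $\gamma_t\gamma_t^*$ and drift $\gamma_t\gamma_t^*\Theta_t^{-1}(\eta-Y_t)$. Since $Y$ is Markov and $\eta=Y_T$, its drift in its own filtration is
$$
\gamma_t\gamma_t^*\Theta_t^{-1}(\mathcal D_t(Y_t)-Y_t),\qquad \mathcal D_t(y):=\E[\eta\mid Y_t=y].
$$
The law of $\eta$ given $Y_t=y$ is the law of $\eta$ reweighted by $\e^{-\varrho^2/2}$, where $\varrho:=|\Theta_t^{-1/2}(y-\eta)|$. Every derivative of $\mathcal D$ is therefore a polynomial in $y$ and in the moments of this law, with coefficients that are smooth in $t$. Since $\varrho^k$ increases with $\varrho$ and $\e^{-\varrho^2/2}$ decreases,
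$$
\E[\varrho^k\e^{-\varrho^2/2}]\big/\E\e^{-\varrho^2/2}\leq\E\varrho^k.
$$
So these moments grow polynomially in $y$, locally uniformly in $t$. The moment condition on $Y_t$ is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Each of (i) and (ii) implies (iv) by Theorem \ref{T1}. For (i) we use here that the law of $X$ determines its coefficients, because $X_t$ has a positive density. Lemma \ref{Lden} gives (iv)$\Rightarrow$(v). A sum of independent copies of \eqref{den} is again of that form, so (v)$\Rightarrow$(iii). Clearly (iii)$\Rightarrow$(ii).

Finally assume (v). By (H3), $\eta$ has all moments. Take Brownian motions $\widetilde W^{(1)},\widetilde W^{(2)}$ independent of each other and of $\eta$. Then $X$ has the law of the sum of
$$
m_t+\beta_t\Big(\eta+\tfrac1{\sqrt2}\int_t^T\gamma_r\,\dif\widetilde W^{(1)}_r\Big)
\qquad\text{and}\qquad
\tfrac1{\sqrt2}\,\beta_t\int_t^T\gamma_r\,\dif\widetilde W^{(2)}_r.
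$$
By Lemma \ref{Ltemp}, this proves (i).
\end{proof}

\section{Applications and an Example}

\subsection{Gradient Drifts}
\begin{proof}[Proof of Theorem \ref{T3}(i)]
Here $\Omega_i=0$ and $M_i=0$, so the left side of \eqref{common} is $\cE_i$. Suppose that $S$ is Markov. Step 1 of the proof of Theorem \ref{Trig} gives $\Omega=0$, hence $M=0$. By \eqref{comm}, the function $[\bL,\bP]=\sum_i\cE_i(t,x_i)$ descends to $\cE(t,s)$, so the two are equal. Lemma \ref{Lpex} gives \eqref{common}.

Conversely, under \eqref{common} equation \eqref{jac} is the same for all $i$. By Lemma \ref{Lden}, the summands are independent denoising processes with a common $\beta$. Their sum is therefore Markov.
\end{proof}

\subsection{Stationary Summands}
\begin{proof}[Proof of Theorem \ref{T3}(ii)]
Fix a summand and drop the index $i$. Let $L$ be its generator and $\pi$ its stationary law. By Theorem \ref{T1}, $a$ is constant and \eqref{N} holds with constant $M,K,\kappa$. We must show that $b$ is affine.

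Let $\mathfrak h$ be the complex span of the operators $1,x^j,p^j$. We have $[L,x]=p$ and $[L,p]=Mp+Kx+\kappa$, so $D:=[L,\cdot\,]$ acts on the $2d$-dimensional space $\mathfrak h/\mathbb C$. The commutator is a scalar-valued antisymmetric form on this space. It is nondegenerate, because $[x^j,x^k]=0$ and $[p^j,x^k]=a^{jk}$. By the Jacobi identity, $D$ is skew for this form. Its eigenvalues, counted with multiplicity, are thus symmetric under $\lambda\mapsto-\lambda$. At most $d$ of them have negative real part.

The map $A\mapsto A1$ sends $\mathfrak h/\mathbb C$ onto $\mathcal V:=\operatorname{span}(1,x^j,b^j)/\mathbb C$, and it intertwines $D$ with $L$. Let $\lambda$ be an eigenvalue of $L$ on $\mathcal V$. Represent an eigenvector by a nonconstant function $f$ with $\int f\dif\pi=0$. Then $Lf=\lambda f$, and stationarity gives
$$
0=\int L|f|^2\,\dif\pi=2\operatorname{Re}\lambda\int|f|^2\,\dif\pi+\int|a^{1/2}\nabla f|^2\,\dif\pi.
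$$
Hence $\operatorname{Re}\lambda<0$, and it follows that $\dim\mathcal V\leq d$. The coordinates $x^j$ already span a subspace of dimension $d$, so $b$ is affine.
\end{proof}

\subsection{Reciprocal Sums}
\begin{proof}[Proof of Theorem \ref{T3}(iii)]
Let $S$ be reciprocal and fix $r\in(0,T)$. For almost every value $s$ of $S_r$, the process $Z$ solves \eqref{sde} on $(r,T)$ under $\mathbb P(\,\cdot\mid S_r=s)$. By the Burkholder--Davis--Gundy inequality, the supremum of $|Z|$ over a compact time interval has all moments. Thus (H1) holds for almost every conditioned law. So does (H2), by nondegeneracy.

By reciprocity, under almost every conditioned law $S$ has the Markov property at all rational times in $(r,T)$. Lemma \ref{LM} and Theorem \ref{Trig} do not require independent initial values, and they give \eqref{N} for each $(a_i,b_i)$ on $(r,T)$. Now let $r\downarrow0$ and apply Proposition \ref{Pbridge}.

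For the converse, add the representations \eqref{gb} of the summands, which have the same $\sigma$ and $\beta$. By the Markov property of the summands, the Gaussian parts are independent of the values of $Z$ outside $(r,t)$. On $[r,t]$, the sum is therefore a function of $(S_r,S_t)$ plus a process independent of those values. Hence $S$ is reciprocal.
\end{proof}

\subsection{An Example with Theta Functions}\label{Stheta}
In the examples so far, the summands have affine drifts in one of the two directions of time. With random initial values this can fail, so ``Gaussian bridges'' cannot be replaced by ``denoising process'' in Theorem \ref{T1}(iii).

Let $d=1$ and $T<1$, and let $\phi_t$ be the $N(0,t)$ density. Put
$$
h(t,x):=\phi_{1-t}(x-1)+\phi_{1-t}(x+1),\qquad
b(t,x):=\partial_x\log h=\frac{\tanh(x/(1-t))-x}{1-t}.
$$
This is the drift of \cite[Section 3.2]{Zh25} that transports $\delta_0$ to $\frac12(\delta_{-1}+\delta_1)$, for $\beta_t=t$ and $\epsilon=1$. Define the positive functions
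$$
\vartheta(x):=\sum_{k\in\mathbb Z}\e^{-k^2/2+\ii kx},\qquad \theta(x):=\sum_{k\in\mathbb Z}(-1)^k\e^{-k^2+\ii kx}.
$$

\begin{proposition}
Let $X$ and $Y$ be independent diffusions with drift $b$ and unit noise, whose initial densities are proportional to $h(0,x)\vartheta(x)$ and $h(0,y)\vartheta(y+\pi)$. Then $X+Y$ is Markov. Neither summand has an affine drift in either direction of time.
\end{proposition}

\begin{proof}
Let $\mathbb W$ be the law of planar Brownian motion with Lebesgue initial measure. The law of $(X,Y)$ is proportional to
$$
\vartheta(X_0)\vartheta(Y_0+\pi)\,h(T,X_T)h(T,Y_T)\cdot\mathbb W.
$$
Symmetrizing this measure in $X$ and $Y$ does not change the law of $S=X+Y$. We now use the classical addition formula
$$
\tfrac12\big(\vartheta(x)\vartheta(y+\pi)+\vartheta(x+\pi)\vartheta(y)\big)=\theta(x+y)\,\theta(x-y).
$$
To check it, note that only pairs of indices of equal parity survive on the left, and write such a pair as $(j+k,j-k)$. The measure $\mathbb W$ factors into a law for $S$ and a law for $X-Y$. After integrating out $X-Y$, the law of $S$ has a density of the form $\theta(S_0)g(S_T)$ with respect to a Brownian motion. Hence $S$ is Markov.

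The drift $b$ is not affine. The density of $X_t$ is proportional to $h(t,\cdot)(\vartheta*\phi_t)$, so the time-reversed drift of $X$ is $\partial_x\log(\vartheta*\phi_t)$. This function is periodic and nonconstant. The same argument applies to $Y$.
\end{proof}

\section{Appendix}

The first lemma is the smooth case of Pexider's equation.

\begin{lemma}\label{Lpex}
Let $n\geq2$, let $f_1,\dots,f_n$ be smooth on $\R^d$, and let $f$ be measurable. If $\sum_if_i(x_i)=f(s)$ for almost every $z$, then $f_1,\dots,f_n$ are affine with a common linear part. Moreover $f$ agrees almost everywhere with an affine function with that linear part.
\end{lemma}

\begin{proof}
Let $i\neq j$. The continuous function $\sum_lf_l(x_l)$ is invariant under $(x_i,x_j)\mapsto(x_i+v,x_j-v)$ for every $v$. Hence $\nabla f_i(x_i)=\nabla f_j(x_j)$ for all $x_i,x_j$.
\end{proof}

The second lemma is a form of the theorem of \cite{YWW99}. We include a short proof.

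\begin{lemma}\label{Lhess}
Let $u\mapsto C(u)$ be a linear map from $\R^d$ to the real antisymmetric $d\times d$ matrices. If $C(u)C(u)^*$ is the Jacobian matrix of a vector field, then $C=0$.
\end{lemma}

\begin{proof}
The Jacobian matrix is symmetric and homogeneous of degree two, so it is the Hessian of a quartic form. Hence there is a symmetric $4$-linear form $\Phi$ with
$$
|C(u)v|^2=\Phi(u,u,v,v).
$$
Write $C(u)v=q(u,v)+r(u,v)$, with $q$ symmetric and $r$ antisymmetric in $(u,v)$. Averaging the last identity over the exchange of $u$ and $v$ gives
$$
\Phi(u,u,v,v)=|q(u,v)|^2+|r(u,v)|^2.
$$
On the other hand, polarizing $\Phi(u,u,u,u)=|q(u,u)|^2$ gives
$$
3\Phi(u,u,v,v)=\la q(u,u),q(v,v)\ra+2|q(u,v)|^2.
$$
Let $(e_k)$ be an orthonormal basis and put $\tau:=\sum_kq(e_k,e_k)$. Comparing the two formulas and summing over $v=e_k$, we obtain
\begin{equation}\label{trace}
\la q(u,u),\tau\ra=\sum_k\big(|q(u,e_k)|^2+3|r(u,e_k)|^2\big).
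\end{equation}
Since $C(u)$ is antisymmetric, $\la q(u,u),u\ra=0$. Taking $u=\tau$ in \eqref{trace} therefore gives $q(\tau,\cdot)=0$. Differentiating $\la q(u,u),u\ra=0$ at $u=e_k$ in the direction $\tau$ gives
$$
\la q(e_k,e_k),\tau\ra=-2\la q(e_k,\tau),e_k\ra=0.
$$
Summing over $k$ shows that $\tau=0$. Now \eqref{trace} gives $q=r=0$.
\end{proof}

\end{document}
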